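\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks]{hyperref}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Crt}{\mathrm{Crt}}
\newcommand{\Stot}{\Sigma^{\mathrm{tot}}}
\newcommand{\Smax}{\Sigma^{\mathrm{max}}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
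\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title[Spiked random polynomials on the Stiefel manifold]{Topological complexity of spiked random polynomials on the Stiefel manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60B20, 60G15, 60F10}
\keywords{Landscape complexity, Kac--Rice formula, multi-rank spiked tensor model, Stiefel manifold, matrix Dyson equation}

\begin{abstract}
We compute the annealed complexity of critical points and of local maxima for a random function of an orthonormal $d$-frame in $\R^N$. The function is a weighted sum of the values of a Gaussian homogeneous polynomial of degree $p\ge3$ at the columns of the frame, plus an arbitrary smooth function of their correlations with finitely many spikes. The case $d=1$ with a sum of monomials as perturbation is the main theorem of Piccolo. The general case contains the likelihood of the multi-rank spiked tensor model, which was left open in that work. In the region where each column has squared correlation larger than $(p-2)/(p-1)$ with the span of the spikes, we also obtain exact counts. With probability $1-e^{-cN}$, the critical points there correspond bijectively to those of an explicit function on a manifold of fixed dimension, provided the latter are nondegenerate, and their Morse indices are explicit. On the sphere, this proves that the informative critical points correlated with several spikes exist and are saddles.
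\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the critical points of spiked random polynomials on the Stiefel manifold $\St(N,d)=\{X\in\R^{N\times d}:X^\top X=I_d\}$, where $d$ is fixed and $N\to\infty$. Such landscapes arise when several orthogonal signals are estimated jointly from one noisy tensor. For $d=1$ the manifold is the sphere, and the Hessian is a shifted GOE matrix up to finite rank. For $d\ge2$ the orthogonality constraints couple the columns through a matrix of Lagrange multipliers, and the Hessian is no longer an invariant ensemble. We find the growth rates of the mean numbers of critical points and of local maxima for every $d$, and we count the informative critical points exactly.

\subsection{Model and main results}

Fix integers $p\ge3$ and $d,r\ge1$, weights $w_1,\dots,w_d>0$, and a smooth function $V\colon\R^{r\times d}\to\R$. The spikes are the columns of a deterministic matrix $U\in\St(N,r)$. Let
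\[
H_N(x)=\frac1{\sqrt{2N}}\sum_{i_1,\dots,i_p=1}^N \zeta_{i_1\dots i_p}x_{i_1}\cdots x_{i_p}
\]
with i.i.d.\ standard Gaussian coefficients $\zeta_{i_1\dots i_p}$. For $X=(\sigma_1,\dots,\sigma_d)\in\St(N,d)$, set
\begin{equation}\label{eq:F}
F_N(X)=V(U^\top X)+\sum_{a=1}^d w_aH_N(\sigma_a).
\end{equation}
Non-orthogonal spikes with a fixed Gram matrix are included, by changing $V$. Two special cases are
\begin{align}
&d=1,\quad w_1=1,\quad V(m)=\sum_{i=1}^r\lambda_im_i^{k_i}\qquad(\lambda_i>0,\ k_i\ge3),\label{eq:sphere}\\
&d=r,\quad w_a=\lambda_a,\quad V(M)=\sum_{i,a=1}^r\lambda_i\lambda_aM_{ia}^p.\label{eq:likelihood}
\end{align}
The main result of Piccolo \cite[Theorems 2.4 and 2.8]{Pic} is the annealed complexity of critical points and of local maxima for \eqref{eq:sphere}. We strengthen it in two ways.

First, Theorems \ref{thm:tot} and \ref{thm:max} give both complexities for every model of the form \eqref{eq:F}.

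Second, a vanishing annealed complexity only says that a mean count is $e^{o(N)}$, and does not even show that a critical point exists. In the region of large correlations we identify all zeros of both complexities (Theorem \ref{thm:zeros}). We then prove that each nondegenerate zero of the total complexity carries exactly one critical point, of known index, with probability $1-e^{-cN}$ (Theorem \ref{thm:count}). Outside this region our results are annealed only.

\subsection{Motivation}

The model \eqref{eq:likelihood} is the likelihood landscape of the rank-$r$ spiked tensor model. Its complexity is posed as an open problem in \cite[Section 1.2]{Pic}, where \eqref{eq:sphere} is studied as a simpler substitute. The obstacles named there are the determinant of a block matrix with a full-rank deformation and, for local maxima, the large deviations of its extreme eigenvalue. The same paper reports numerical evidence that critical points of \eqref{eq:sphere} with large correlations with several spikes are saddles. Corollary \ref{cor:sphere} proves this and gives their index.

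\subsection{Related work}

For $d=1$, the annealed complexity was computed without a spike by Auffinger, Ben Arous and \v{C}ern\'y \cite{ABC}, with one spike by Ben Arous, Mei, Montanari and Nica \cite{BMMN}, and with several spikes in \cite{Pic}. The last two papers treat local maxima through spherical integrals \cite{Mai,GH}. For $d=r=1$, Ros, Ben Arous, Biroli and Cammarota \cite{RBBC} studied typical counts by the replica method. Auffinger, Ben Arous and Li \cite{ABL} showed that for a sufficiently strong spike the mean number of deep optima has a finite limit, which tends to one as the strength diverges. Their formula for the ground state energy is a critical value of the function $\Psi$ below. Dynamics for the multi-spiked model on the Stiefel manifold are analyzed in \cite{BGP}.

The bulk of our Hessian is a block matrix of the type arising for the elastic manifold in the work of Ben Arous, Bourgade and McKenna \cite{BBM}. There the Hessian has no outliers, and counting stable points only restricts the domain of the variational problem. Here outliers are present and produce an additional cost. Large deviations of an extreme eigenvalue are known for Gaussian Kronecker matrices without outliers \cite{GHR} and for a deformed GOE matrix with an outlier \cite{BG}. We do not use these results.

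Exact counts are known for spherical spin glasses in a strong linear field, by Belius, \v{C}ern\'y, Nakajima and Schmidt \cite{BCNS} on the sphere and by Huang and Sellke \cite{HS} on products of spheres. In those models the entire landscape is trivial. In \eqref{eq:sphere} and \eqref{eq:likelihood} the mean number of all critical points is exponentially large at every signal strength.

\subsection{Outline of proofs}

We apply the Kac--Rice formula at fixed correlations and fixed Lagrange multipliers. The conditioned Hessian is a large block matrix bordered by a bounded number of Gaussian rows and columns. Given the large block, negative definiteness is a condition on a Schur complement of fixed size; a related reduction for outliers appears in \cite{BGM}. This Schur complement has an explicit Laplace transform, so Cram\'er's method gives the cost of the constraint.

To analyze the resulting formulas, we write the limiting log-determinant as a finite-dimensional min--max. This builds on two earlier ideas: a concavity property coming from the Dyson equation \cite{BBM}, and a closed expression for a logarithmic potential in terms of the solution of that equation \cite{HS}. One choice of trial point, together with Hadamard's inequality, then yields the sign and the zeros of the complexity.

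For the exact count, we interpolate between $F_N$ and a deterministic function within the class \eqref{eq:F}, in such a way that the zeros of the complexity are preserved. First moment bounds show that the relevant critical points are well conditioned at each point of a fine grid of times, so they can be followed from one end to the other. Following well-conditioned critical points as a field varies is an idea used in \cite[Section 6.6]{HS}.

\subsection{Overview}

Section \ref{sec:main} contains the statements. Section \ref{sec:back} derives the Kac--Rice representation and the facts we need about block matrices. The two complexity formulas are proved in Section \ref{sec:proofs}. Section \ref{sec:analysis} finds their zeros and proves the exact count. Appendix \ref{app} recovers the formulas of \cite{Pic}.

\section{Main results}\label{sec:main}

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\Sym_d$ for the real symmetric $d\times d$ matrices, and $n_\pm$ for the numbers of positive and negative eigenvalues. A scalar added to a matrix stands for a multiple of the identity. Stiefel manifolds carry the metric induced by the Frobenius norm. For functions on them, $\nabla^2$ is the Riemannian Hessian and $\hat\nabla$ is the Euclidean derivative. Put
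\[
q=d+r,\qquad n=N-q,\qquad \tau_a=w_a\sqrt{p/2},\qquad s_a=\tau_a\sqrt{p-1},\qquad T=\diag(\tau_a).
\]

A frame $X$ is critical if and only if $\hat\nabla F_N(X)=X\Lambda$ for some $\Lambda\in\Sym_d$. We then set $\omega(X)=(U^\top X,\Lambda)$. To a pair $\omega=(M,\Lambda)\in\R^{r\times d}\times\Sym_d$ we attach the matrices
\[
D=\nabla V(M),\qquad Q=I_d-M^\top M,\qquad \Gamma=\Lambda-M^\top D.
\]
By Euler's identity the critical value is $F_N(X)=V(M)+\frac1p\Tr\Gamma$. Thus $\omega(X)$ records both the correlations and the critical value.

\begin{defn}
For a Borel set $\mathcal A\subset\R^{r\times d}\times\Sym_d$, let $\Crt^{\mathrm{tot}}_N(\mathcal A)$ be the number of critical points $X$ of $F_N$ with $\omega(X)\in\mathcal A$. Let $\Crt^{\mathrm{max}}_N(\mathcal A)$ be the number of those for which $\nabla^2F_N(X)\prec0$.
\end{defn}

\subsection{Annealed complexity of total critical points}

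\begin{defn}
Let $\mathsf x_1,\dots,\mathsf x_d$ be free standard semicircular elements of a $C^*$-algebra with a faithful tracial state $\varphi$, and let $\mathsf X=\diag(s_a\mathsf x_a)$. For $k\ge1$ and $\Theta\in\Sym_{kd}$, let $\mu_\Theta$ be the spectral measure of $\Theta-I_k\otimes\mathsf X$ with respect to $\Tr\otimes\varphi$. It has mass $kd$. Set
\[
\Omega(\Theta)=\int\log|x|\,\mu_\Theta(dx).
\]
\end{defn}

The measure $\mu_\Theta$ is determined by the finite system of equations \eqref{eq:MDE}. For $k=1$ we prove in Lemma \ref{lem:minmax} the elementary formula
\begin{equation}\label{eq:minmax}
\Omega(\Lambda)=\min_{u\in\R^d}\ \max_{v\in[0,\infty)^d}\Big\{\log\big|\det\big(\Lambda+\diag(s_a(u_a+iv_a))\big)\big|+\tfrac12\|u\|^2-\tfrac12\|v\|^2\Big\}.
\end{equation}

\begin{defn}
Let $\mathcal D=\{M\in\R^{r\times d}:Q\succ0\}$. For $M\in\mathcal D$, define $\Stot(M,\Lambda)=S(M,\Lambda)+\Omega(\Lambda)$, where
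\[
S(M,\Lambda)=\frac d2+\frac12\log\frac{\det Q}{\det T^2}-\frac12\|(M\Lambda-D)T^{-1}\|^2-\frac12\|Q^{1/2}\Lambda T^{-1}\|^2+\frac{p-1}{2p}\sum_{a=1}^d\frac{\Gamma_{aa}^2}{\tau_a^2}.
\]
For $M\notin\mathcal D$, set $\Stot(M,\Lambda)=-\infty$.
\end{defn}

\begin{thm}\label{thm:tot}
For every Borel set $\mathcal A\subset\R^{r\times d}\times\Sym_d$,
\[
\sup_{\mathcal A^\circ}\Stot\le\liminf_{N\to\infty}\frac1N\log\E\,\Crt_N^{\mathrm{tot}}(\mathcal A)\le\limsup_{N\to\infty}\frac1N\log\E\,\Crt_N^{\mathrm{tot}}(\mathcal A)\le\sup_{\overline{\mathcal A}}\Stot.
\]
\end{thm}

\subsection{Annealed complexity of local maxima}

Outliers of the Hessian come from the directions that rotate the frame within its own span or move it toward the spikes. These directions form the space
\[
\mathcal E=\{Z\in\R^{q\times d}:Z_{ab}=-Z_{ba}\text{ for }a,b\le d\},\qquad \kappa=\dim\mathcal E=rd+\tbinom d2.
\]
We write $z_a$ for the columns of $Z$. The indices $a,b$ always range over $\{1,\dots,d\}$.

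\begin{defn}\label{def:aTv}
For $M\in\mathcal D$, let $U_M=\binom{M^\top}{(I_r-MM^\top)^{1/2}}\in\St(q,r)$. Define a quadratic form on $\mathcal E$, which we identify with a symmetric operator, by
\[
\mathsf a_{\omega}[Z]=\nabla^2V(M)[U_M^\top Z,U_M^\top Z]-\Tr(Z\Lambda Z^\top)+\one_{\{p=3\}}\sum_{a\ne b}\frac{2s_a}{s_b}\Gamma_{ab}Z_{ba}^2.
\]
For $Z,Z'\in\mathcal E$, define the $d\times d$ matrix
\[
\cT(Z,Z')_{ab}=s_as_b\big(\delta_{ab}\langle z_a,z_a'\rangle+\one_{\{p=3\}}Z_{ba}Z'_{ab}\big).
\]
For $\bZ=(Z^1,\dots,Z^\kappa)\in\mathcal E^\kappa$, let $\cT(\bZ)\in\Sym_{\kappa d}$ have blocks $\cT(Z^l,Z^{l'})$. Finally, expand
$\sum_{l,a}s_ax_a^{p-2}\langle z^l_a,x\rangle^2=\sum_\beta c_\beta x^\beta$ in monomials of $x\in\R^q$, and set
\[
\mathsf v(\bZ)=\frac1{(p-2)!}\sum_{\beta:\ \beta_1,\dots,\beta_d\le p-2}\beta!\,c_\beta^2.
\]
\end{defn}

Proposition \ref{prop:KR} identifies $\cT(\bZ)$ as a covariance matrix, so it is positive semidefinite.

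\begin{defn}
Let $\mathcal G=\{\Lambda\in\Sym_d:\Lambda-\mathsf X\succeq0\}$. For $M\in\mathcal D$ and $\Lambda\in\mathcal G$, set
\begin{align*}
\Delta(\Lambda,\bZ)&=\Omega\big(I_\kappa\otimes\Lambda+\cT(\bZ)\big)-\kappa\,\Omega(\Lambda),\\
\ell(\omega,\bZ)&=\frac12\sum_{l=1}^\kappa\mathsf a_\omega[Z^l]-\frac18\mathsf v(\bZ)+\frac12\Delta(\Lambda,\bZ),\qquad
L(\omega)=\sup_{\bZ\in\mathcal E^\kappa}\ell(\omega,\bZ)\in[0,\infty].
\end{align*}
For all other $\omega$, set $L(\omega)=\infty$. The complexity of local maxima is $\Smax=\Stot-L$.
\end{defn}

\begin{thm}\label{thm:max}
For every Borel set $\mathcal A\subset\R^{r\times d}\times\Sym_d$,
\[
\sup_{\mathcal A^\circ}\Smax\le\liminf_{N\to\infty}\frac1N\log\E\,\Crt_N^{\mathrm{max}}(\mathcal A)\le\limsup_{N\to\infty}\frac1N\log\E\,\Crt_N^{\mathrm{max}}(\mathcal A)\le\sup_{\overline{\mathcal A}}\Smax.
\]
\end{thm}

\subsection{Analyzing the variational formulas}

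Let $m_a$ be the columns of $M$, and put $\theta_a=(p-1)(1-\|m_a\|^2)=(p-1)Q_{aa}$. The \emph{informative region} is
\[
\mathcal C=\{M\in\overline{\mathcal D}:\theta_a<1\text{ for all }a\}=\Big\{M\in\overline{\mathcal D}:\min_a\|m_a\|^2>\frac{p-2}{p-1}\Big\}.
\]

\begin{defn}
The \emph{reduced landscape} is the deterministic function
\[
\Psi(M,Y)=V(M)+\Tr(TY),\qquad \tbinom MY\in\St(r+d,d),\quad Y\in\R^{d\times d}.
\]
A point $P=(M,Y)$ is critical for $\Psi$ if and only if there is $K=K_P\in\Sym_d$ with
\begin{equation}\label{eq:critPsi}
MK=D,\qquad YK=T.
\end{equation}
In that case $K$ and $Y$ are invertible, $Q=Y^\top Y\succ0$, and we set
$\omega_P=\big(M,\,K+\diag(s_a^2(K^{-1})_{aa})\big)$.
\end{defn}

\begin{thm}\label{thm:zeros}
\begin{enumerate}
\item For all $M\in\mathcal D$ and $\Lambda\in\Sym_d$, we have $\Stot(M,\Lambda)\le\frac12\sum_a\log\max(1,\theta_a)$. In particular, $\Stot\le0$ on $\mathcal C\times\Sym_d$.
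\item The map $P\mapsto\omega_P$ is a bijection from the critical points of $\Psi$ with $M\in\mathcal C$ onto the zeros of $\Stot$ in $\mathcal C\times\Sym_d$. The critical value attached to $\omega_P$ is $\Psi(P)$.
\item For such $P$, we have $\Smax(\omega_P)=0$ if and only if $K_P\succ0$ and $\nabla^2\Psi(P)\preceq0$.
\end{enumerate}
\end{thm}

If $\nabla V(M)=0$, then $\Omega(0)=\sum_a(\log s_a-\frac12)$ gives
\begin{equation}\label{eq:flat}
\Stot(M,0)=\tfrac12\log\det\big((p-1)Q\big).
\end{equation}
So the constant $(p-2)/(p-1)$ cannot be lowered in general. The next theorem turns the zeros into an exact count.

\begin{thm}\label{thm:count}
Let $\mathcal M\subset\mathcal C$ be compact. Assume that every critical point $(M,Y)$ of $\Psi$ with $M\in\mathcal M$ is nondegenerate and satisfies $M\in\mathcal M^\circ$. Call these points $P_1,\dots,P_\nu$. There is $\eps>0$ such that, for every $\delta>0$, the following holds with probability at least $1-e^{-cN}$, for some $c>0$ and all large $N$.

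The function $F_N$ has exactly $\nu$ critical points with $U^\top X\in\mathcal M$. They can be labelled $X_1,\dots,X_\nu$ so that $\|\omega(X_j)-\omega_{P_j}\|\le\delta$. The Hessian at $X_j$ has no eigenvalue in $[-\eps,\eps]$, and
\begin{equation}\label{eq:index}
n_+\big(\nabla^2F_N(X_j)\big)=n_+\big(\nabla^2\Psi(P_j)\big)+(N-r-d)\,n_-(K_{P_j}).
\end{equation}
\end{thm}

In the two corollaries, ``with overwhelming probability'' means with probability at least $1-e^{-cN}$ for some $c>0$ and all large $N$.

\begin{cor}\label{cor:sphere}
Consider the spherical model \eqref{eq:sphere}.
\begin{enumerate}
\item If $m\in\mathcal C$ has at least two nonzero coordinates, then $\sup_\Lambda\Smax(m,\Lambda)<0$. For each $\delta>0$, with overwhelming probability, every local maximum with $\|m\|^2\ge\frac{p-2}{p-1}+\delta$ has $|m_i|\ge\delta$ for at most one $i$.
\item Let $k_i=k$ for all $i$. For a nonempty $I\subset\{1,\dots,r\}$, put $\eta_I=\sum_{i\in I}\lambda_i^{-2/(k-2)}$. Let $\alpha\in(\frac{p-2}{p-1},1)$, $\alpha\ne\frac{k-2}{k-1}$, solve
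\begin{equation}\label{eq:alpha}
\alpha^{k-2}(1-\alpha)=\frac p{2k^2}\,\eta_I^{k-2},
\end{equation}
and let $m_i=\sqrt{\alpha/\eta_I}\,\lambda_i^{-1/(k-2)}\one_{\{i\in I\}}$. For each small $\delta>0$, with overwhelming probability, exactly one critical point has correlation vector within $\delta$ of $m$. Its Hessian has $|I|-1$ positive eigenvalues if $\alpha>\frac{k-2}{k-1}$, and $|I|$ if $\alpha<\frac{k-2}{k-1}$. All other eigenvalues are negative.
\end{enumerate}
\end{cor}

Apart from the borderline values of $\alpha$, the vectors in (2) are the zeros of the complexity found in \cite[Theorem 2.9]{Pic}. For $I=\{i\}$, equation \eqref{eq:alpha} has a root above both $\frac{p-2}{p-1}$ and $\frac{k-2}{k-1}$ exactly when
\[
\lambda_i>\lambda_{\mathrm c}(p,k)=\Big(\frac{p\,(j-1)^{k-1}}{2k^2(j-2)^{k-2}}\Big)^{1/2},\qquad j=\max(p,k).
\]
Hence informative local maxima appear at the same threshold as informative critical points, for all $p$ and $k$. In \cite{Pic} this is proved at the annealed level for $k=p$ and observed numerically otherwise.

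\begin{cor}\label{cor:likelihood}
Consider the likelihood \eqref{eq:likelihood}. For all $\lambda_1,\dots,\lambda_r>0$, the mean number of critical points is $(p-1)^{rN/2}e^{o(N)}$. Suppose that $\min_i\lambda_i>\lambda_{\mathrm c}(p,p)$, and let $\alpha_i$ be the largest root of $\alpha^{p-2}(1-\alpha)=1/(2p\lambda_i^2)$. Then for each permutation $\pi$ and each small $\delta>0$, with overwhelming probability, exactly one critical point has $U^\top X$ within $\delta$ of the matrix $(\sqrt{\alpha_i}\,\one_{\{i=\pi(a)\}})_{i,a}$. This point is a local maximum.
\end{cor}

\section{Background}\label{sec:back}

Let $\bW_1,\dots,\bW_d$ be independent $n\times n$ GOE matrices whose entries have variance $(1+\delta_{ij})/N$. For $\Theta\in\Sym_{kd}$, put
\[
\bB_N(\Theta)=\Theta\otimes I_n-I_k\otimes\diag(s_1\bW_1,\dots,s_d\bW_d).
\]
Constants $c,C>0$ do not depend on $N$.

\subsection{Kac--Rice formula on the Stiefel manifold}

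Let $\bA$ be a centered Gaussian symmetric operator on $\mathcal E$, and let $\bC\colon\mathcal E\to\R^d\otimes\R^n$ be a centered Gaussian linear map, with
\begin{equation}\label{eq:AC}
\operatorname{Var}\sum_{l}\bA[Z^l]=\frac{\mathsf v(\bZ)}N,\qquad \E\,(\bC Z)(\bC Z')^\top=\frac1N\,\cT(Z,Z')\otimes I_n.
\end{equation}
They are constructed in the next proof. We take $\bA$, $\bC$ and $(\bW_a)$ independent, and define
\[
\bH_N(\omega)=\begin{pmatrix}\mathsf a_\omega+\bA&\bC^\top\\ \bC&-\bB_N(\Lambda)\end{pmatrix}.
\]

\begin{prop}\label{prop:KR}
Let $\mathcal N_N$ count the critical points $X$ with $\omega(X)\in\mathcal A$ such that $\omega(X)$ and the spectrum of $\nabla^2F_N(X)$ satisfy a given Borel condition. Let $\mathsf E_N(\omega)$ be the event that $\omega$ and the spectrum of $\bH_N(\omega)$ satisfy this condition. Then for $N>q$,
\begin{equation}\label{eq:KR}
\E\,\mathcal N_N=C_N\int_{\mathcal A\cap(\mathcal D\times\Sym_d)}(\det Q)^{-\frac{q+1}2}e^{NS(\omega)}\,\E\big[|\det\bH_N(\omega)|\,\one_{\mathsf E_N(\omega)}\big]\,d\omega,
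\end{equation}
where $C_N=e^{o(N)}$.
\end{prop}

\begin{proof}
Fix $X$ with $M=U^\top X\in\mathcal D$; the remaining frames form a null set. By isotropy of $H_N$, we may assume that $X=(e_1,\dots,e_d)$ and $U=\binom{U_M}0$. Write $H_N(x)=\sum_\beta g_\beta x^\beta$. The coefficients $g_\beta$ are independent centered Gaussian variables of variance $p!/(2N\beta!)$.

\emph{The gradient.} We have $\partial_aH_N(e_a)=p\,g_{pe_a}$ and $\partial_iH_N(e_a)=g_{(p-1)e_a+e_i}$ for $i\neq a$. Since $p\ge3$, these multi-indices are distinct for distinct pairs $(a,i)$. So the columns of $\hat\nabla F_N(X)$ are independent, and column $a$ has mean $UDe_a$ and covariance $\frac{\tau_a^2}N(I_N+(p-1)e_ae_a^\top)$. The density of $\hat\nabla F_N(X)$ at $X\Lambda$ is therefore
\begin{equation}\label{eq:density}
\rho_X(X\Lambda)=\prod_{a=1}^d\frac1{\sqrt p}\Big(\frac N{2\pi\tau_a^2}\Big)^{N/2}\exp\Big\{-\frac N{2\tau_a^2}\Big(\|(X\Lambda-UD)e_a\|^2-\frac{p-1}p\Gamma_{aa}^2\Big)\Big\}.
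\end{equation}
Splitting along the range of $U$ and its complement gives
\begin{equation}\label{eq:split}
\|(X\Lambda-UD)e_a\|^2=\|(M\Lambda-D)e_a\|^2+\|Q^{1/2}\Lambda e_a\|^2.
\end{equation}

\emph{The Hessian.} Condition on $\hat\nabla F_N(X)=X\Lambda$. This fixes exactly the $g_\beta$ with $\max_{a\le d}\beta_a\ge p-1$. Tangent vectors are $\Xi=\binom Z\xi$ with $Z\in\mathcal E$ and $\xi\in\R^{n\times d}\cong\R^d\otimes\R^n$. Differentiating the constraint twice along a curve shows that
\[
\nabla^2F_N(X)[\Xi,\Xi]=\nabla^2V(M)[U_M^\top Z,U_M^\top Z]-\Tr(\Xi\Lambda\Xi^\top)+\sum_aw_a\hat\nabla^2H_N(e_a)[\Xi e_a,\Xi e_a].
\]
The column $y=\Xi e_a$ is orthogonal to $e_a$. Writing $[x^\beta]$ for the coefficient of $x^\beta$, we get
\[
\hat\nabla^2H_N(e_a)[y,y]=2\sum_{i\le j}g_{(p-2)e_a+e_i+e_j}\,y_iy_j=\frac1{(p-2)!}\sum_\beta\beta!\,g_\beta\,[x^\beta]\big(x_a^{p-2}\langle y,x\rangle^2\big).
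\]
A monomial $x_a^{p-2}x_ix_j$ with $i,j\ne a$ has a fixed coefficient only if $p=3$ and $i=j=b\le d$. That coefficient is $\partial_aH_N(e_b)=\Gamma_{ab}/w_b$, which produces the last term of $\mathsf a_\omega$.

Sort the other monomials by their degree in $x_{q+1},\dots,x_N$. Degree two gives the independent blocks $s_a\bW_a$. Degree zero gives $\bA$, and the last display yields its variance in \eqref{eq:AC}. Degree one gives
\[
(\bC Z)_{aj}=w_a\sum_{i\le q,\ i\ne a}g_{(p-2)e_a+e_i+e_j}Z_{ia},\qquad j>q.
\]
Here a coefficient is shared by two indices $a\ne b$ only if $p=3$ and the monomial is $x_ax_bx_j$. This yields the covariance in \eqref{eq:AC}. The three groups of coefficients are disjoint, so the conditioned Hessian has the law of $\bH_N(\omega)$.

\emph{Integration.} The Riemannian gradient is the tangential part of $\hat\nabla F_N(X)$, and $\Lambda\mapsto X\Lambda$ is an isometry from $\Sym_d$ onto the normal space. We apply the weighted Kac--Rice formula \cite[Theorems 6.2 and 6.4]{AW}. It is stated for bounded continuous weights, and extends to Borel weights because both sides define finite measures. Disintegrating over the normal part gives
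\[
\E\,\mathcal N_N=\int_{\St(N,d)}\int_{\Sym_d}\one_{\mathcal A}(\omega)\,\rho_X(X\Lambda)\,\E\big[|\det\bH_N(\omega)|\one_{\mathsf E_N(\omega)}\big]\,d\Lambda\,dX.
\]
The volume of $\St(N,d)$ is $(2\pi e/N)^{Nd/2}e^{o(N)}$. For uniform $X$, the matrix $U^\top X$ has density proportional to $(\det Q)^{(N-q-1)/2}$ on $\mathcal D$ \cite[Chapter 7]{Eat}. The normalizing constant is $e^{o(N)}$, since $\max\det Q=1$. Together with \eqref{eq:density} and \eqref{eq:split}, this proves \eqref{eq:KR}.
\end{proof}

\subsection{Block matrices and their logarithmic potential}

We use three known facts, valid for each fixed $\Theta\in\Sym_{kd}$.
\begin{enumerate}
\item[(R1)] The joint moments of $(\bW_a)$ converge, in expectation and in probability, to those of $(\mathsf x_a)$ \cite[Theorem 5.4.2]{AGZ}. Hence $\frac1N\E\Tr f(\bB_N(\Theta))\to\int f\,d\mu_\Theta$ for Lipschitz $f$.
\item[(R2)] With probability tending to one, the spectrum of $\bB_N(\Theta)$ lies in any given neighborhood of $\supp\mu_\Theta$, which is the spectrum of $\Theta-I_k\otimes\mathsf X$ \cite{Sch}.
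\item[(R3)] For $\im z>0$, the matrix $G(z)=(\mathrm{id}\otimes\varphi)[(\Theta+z-I_k\otimes\mathsf X)^{-1}]$ is the only solution with negative definite imaginary part of
\begin{equation}\label{eq:MDE}
G^{-1}=\Theta+z-\sum_as_a^2E_aGE_a,\qquad E_a=I_k\otimes e_ae_a^\top;
\end{equation}
see \cite{HRS}. For $k=1$ the sum is $\diag(s_a^2G_{aa})$, so that $G=G^\top$.
\end{enumerate}

\begin{lem}\label{lem:minmax}
The function $\Omega$ is finite and continuous on $\Sym_d$, and \eqref{eq:minmax} holds.
\end{lem}

\begin{proof}
For $\eta>0$, set $\Omega_\eta(\Lambda)=\int\log|x+i\eta|\,\mu_\Lambda(dx)$. For $h\in\mathbb C^d$ with $\im h_a\ge0$, set
\[
\phi_\eta(\Lambda,h)=\log|\det(\Lambda+i\eta+\diag(s_ah_a))|+\tfrac12\re\sum_ah_a^2.
\]
Let $G=G(i\eta)$ and $h_a(\Lambda)=-s_aG_{aa}$. By \eqref{eq:MDE}, $h(\Lambda)$ is a stationary point of $\phi_\eta(\Lambda,\cdot)$. It follows that
\begin{equation}\label{eq:closed}
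\Omega_\eta(\Lambda)=\phi_\eta(\Lambda,h(\Lambda)),
\end{equation}
because both sides have $\eta$-derivative $\re(i\Tr G)$ and both equal $d\log\eta+o(1)$ as $\eta\to\infty$.

Let $\mathsf F=(s_as_bG_{ab}^2)_{a,b}$. Taking imaginary parts in \eqref{eq:MDE} gives
\[
\im h_a(\Lambda)=\sum_bs_a|G_{ab}|^2\big(\eta+s_b\im h_b(\Lambda)\big)>\sum_b|\mathsf F_{ab}|\im h_b(\Lambda).
\]
The vector $\im h(\Lambda)$ is positive, so the symmetric matrix $(|\mathsf F_{ab}|)$ has norm less than one. Hence $\|\mathsf F\|_\op<1$ and $|h_a(\Lambda)|^2=|\mathsf F_{aa}|<1$.

For $c\in\R^d$, put $\Lambda_c=\Lambda+\diag(s_ac_a)$ and $\chi(c)=\Omega_\eta(\Lambda_c)$. By \eqref{eq:closed} and stationarity, $\nabla\chi(c)=-\re h(\Lambda_c)$. Differentiating \eqref{eq:MDE} gives $dh=\mathsf F(dc+dh)$, with $\mathsf F$ evaluated at $\Lambda_c$. Therefore
\begin{equation}\label{eq:semiconcave}
\nabla^2\chi=I-\re(I-\mathsf F)^{-1}\preceq\tfrac12I.
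\end{equation}
For the inequality, note that $\mathsf F$ is symmetric, so that
$2\re(I-\mathsf F)^{-1}-I=(I-\mathsf F)^{-1}(I-\mathsf F\mathsf F^*)(I-\mathsf F^*)^{-1}\succeq0$.

Now fix $u\in\R^d$, and let $v$ maximize $\phi_\eta(\Lambda,u+iv)$ over $[0,\infty)^d$. Put $h=u+iv$ and $\tilde G=(\Lambda+i\eta+\diag(s_ah_a))^{-1}$, so that $\im\tilde G\prec0$. The derivative in $v_a$ is $-s_a\im\tilde G_{aa}-v_a$, which is positive when $v_a=0$. So the maximum is interior, and the numbers $c_a=h_a+s_a\tilde G_{aa}$ are real. Then $\tilde G$ solves \eqref{eq:MDE} for $\Lambda_c$. By uniqueness $h(\Lambda_c)=h-c$, and so $\nabla\chi(c)=c-u$. Using \eqref{eq:closed} at $\Lambda_c$, and then \eqref{eq:semiconcave}, we obtain
\[
\max_v\phi_\eta(\Lambda,u+iv)=\chi(c)+\langle c,u\rangle-\tfrac12\|c\|^2=\max_{c'\in\R^d}\big\{\chi(c')+\langle c',u\rangle-\tfrac12\|c'\|^2\big\}.
\]
The right side is at least $\chi(0)=\Omega_\eta(\Lambda)$, with equality at $u=-\nabla\chi(0)\in[-1,1]^d$.

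The function $e^{\phi_\eta(\Lambda,u+iv)}$ is continuous up to $\eta=0$, is positive when all $v_a>0$, and tends to zero as $\|v\|\to\infty$, locally uniformly in the other variables. Hence $\max_v\phi_\eta$ is finite and jointly continuous in $(\eta,\Lambda,u)$ for $\eta\ge0$. Letting $\eta\downarrow0$ proves \eqref{eq:minmax}, with the minimum attained in $[-1,1]^d$. Continuity of $\Omega$ follows.
\end{proof}

\begin{lem}\label{lem:real}
Let $K\in\Sym_d$ be invertible, let $G=K^{-1}$, and suppose that $\sum_bs_b^2G_{ab}^2<1$ for every $a$. Put $\Lambda=K+\diag(s_a^2G_{aa})$. Then $\Lambda-\mathsf X$ is invertible, and
\[
\Omega(\Lambda)=\log|\det K|+\tfrac12\sum_as_a^2G_{aa}^2.
\]
The blocks of $\bB_N(\Lambda)^{-1}$ satisfy $\frac1N\Tr(\bB_N(\Lambda)^{-1})_{ab}\to G_{ab}$ in probability. Finally, $\Lambda\in\mathcal G$ if and only if $K\succ0$.
\end{lem}

\begin{proof}
The nonnegative matrix $\mathsf F=(s_as_bG_{ab}^2)$ is similar to $(s_b^2G_{ab}^2)$, so its spectral radius is less than one. The equations
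\[
h_a+s_a\big[(\Lambda+z+\diag(s_bh_b))^{-1}\big]_{aa}=0
\]
hold at $z=0$, $h_a=-s_aG_{aa}$, and their Jacobian in $h$ there is $I-\mathsf F$. They thus have an analytic solution $h(z)$ near $0$, real for real $z$. The vector $h'(0)=(I-\mathsf F)^{-1}(s_a(G^2)_{aa})_a$ has positive entries. So $\im h_a(z)>0$ for small $z$ with $\im z>0$, and (R3) gives $G(z)=(\Lambda+z+\diag(s_ah_a(z)))^{-1}$ for these $z$.

Thus $\Tr G(z)=\int(x+z)^{-1}\mu_\Lambda(dx)$ extends analytically across an interval around $0$, with real values on it. Hence $0\notin\supp\mu_\Lambda$ and $G(0)=G$. The formula for $\Omega$ follows from \eqref{eq:closed} as $\eta\downarrow0$. The convergence of the blocks follows from (R1), (R2) and polynomial approximation of $1/x$ near $\supp\mu_\Lambda$.

The hypothesis still holds with $ts_a$ in place of $s_a$. So $K+t^2\diag(s_a^2G_{aa})-t\mathsf X$ is invertible for all $t\in[0,1]$. The bottom of its spectrum is continuous in $t$ and never zero, which proves the last claim.
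\end{proof}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Preliminary remarks}

We use the same $\bA,\bC,\bW_a$ for all $\omega$. The last term of $\mathsf a_\omega$ does not involve the diagonal of $\Lambda$, so
\begin{equation}\label{eq:shift}
\mathsf a_{(M,\Lambda+t)}=\mathsf a_{(M,\Lambda)}-t,\qquad\bH_N(M,\Lambda+t)=\bH_N(M,\Lambda)-t.
\end{equation}
Suppose that $\omega_N\to\omega=(M,\Lambda)$ in $\mathcal D\times\Sym_d$. Then $\bH_N(\omega_N)-\bH_N(\omega)$ is deterministic and tends to zero in operator norm. Also $\E\|\bA\|^2+\E\|\bC\|^2=O(1)$. By (R1) and the Hoffman--Wielandt inequality, for Lipschitz $f$,
\begin{equation}\label{eq:ESD}
\frac1N\E\Tr f(-\bH_N(\omega_N))\to\int f\,d\mu_\Lambda.
\end{equation}
The matrix $\bH_N(\omega)$ is an affine function of a standard Gaussian vector, with Lipschitz constant $O(N^{-1/2})$ in Frobenius norm. So $\Tr f(\bH_N)$ has Lipschitz constant $O(1)$, and Gaussian concentration gives, uniformly in $\omega$,
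\begin{equation}\label{eq:conc}
\E\exp\big\{j\big(\Tr f(\bH_N)-\E\Tr f(\bH_N)\big)\big\}\le e^{C_fj^2},\qquad j\in\R.
\end{equation}
The same holds for $\bB_N(\Theta)$. In particular, if $\Theta_N\to\Theta$ and $\delta>0$, then for large $N$,
\begin{equation}\label{eq:N2}
\PP\Big(\Big|\frac1N\Tr f(\bB_N(\Theta_N))-\int f\,d\mu_\Theta\Big|>\delta\Big)\le e^{-cN^2}.
\end{equation}
For lower bounds we use Fatou's lemma in the following form. If $g_N\ge0$ and $\liminf\frac1N\log g_N\ge\gamma$ at every point of a ball $O$, then $\liminf\frac1N\log\int_Og_N\ge\gamma$.

\subsection{Proof of the complexity result for total critical points}

All our upper bounds come from the following lemma.

\begin{lem}\label{lem:upper}
The function $\Stot$ has compact superlevel sets. In the setting of Proposition \ref{prop:KR}, let $\mathcal I\ge0$ be a function such that
\[
\limsup_{N\to\infty}\frac1N\log\PP(\mathsf E_N(\omega_N))\le-\mathcal I(\omega)\qquad\text{whenever }\omega_N\to\omega\text{ in }\mathcal D\times\Sym_d.
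\]
Then $\gamma=\limsup\frac1N\log\E\,\mathcal N_N$ is either $-\infty$, or at most $\Stot(\omega)-\mathcal I(\omega)$ for some $\omega\in\overline{\mathcal A}\cap(\mathcal D\times\Sym_d)$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:tot}]
The upper bound is Lemma \ref{lem:upper} with $\mathcal I=0$.

For the lower bound, fix $\omega_0\in\mathcal A^\circ\cap(\mathcal D\times\Sym_d)$. Choose a ball $O$ around $\omega_0$ and $\delta>0$ so small that $O'=\{(M,\Lambda+t):(M,\Lambda)\in O,\ |t|\le\delta\}$ lies in this set. By \eqref{eq:KR}, \eqref{eq:shift} and $\det Q\le1$,
\[
\E\,\Crt^{\mathrm{tot}}_N(\mathcal A)\ge C_Ne^{N\inf_{O'}S}\int_Og_N(\omega)\,d\omega,\qquad g_N(\omega)=\frac1{2\delta}\int_{-\delta}^\delta\E|\det(\bH_N(\omega)-t)|\,dt.
\]
The function $f_\delta(x)=\frac1{2\delta}\int_{-\delta}^\delta\log|x+t|\,dt$ is continuous and bounded below. Jensen's inequality gives $\log g_N(\omega)\ge\E\Tr f_\delta(-\bH_N(\omega))$. The weak convergence in \eqref{eq:ESD} then yields
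\[
\liminf_{N\to\infty}\frac1N\log g_N(\omega)\ge\int f_\delta\,d\mu_\Lambda=\frac1{2\delta}\int_{-\delta}^\delta\Omega(\Lambda+t)\,dt\ge\inf_{O'}\Omega.
\]
Apply Fatou's lemma and shrink $O'$ to $\omega_0$. Since $S$ and $\Omega$ are continuous, the resulting lower bound is $\Stot(\omega_0)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:upper}]
The number $\Gamma_{aa}$ is a coordinate of $(X\Lambda-UD)e_a$. So the inner bracket in \eqref{eq:density} is at least $\frac1p\|(X\Lambda-UD)e_a\|^2$. As $D$ is bounded on $\mathcal D$, we get
\[
S(\omega)\le C-c\|\Lambda\|^2+\tfrac12\log\det Q.
\]
Since $\Omega(\Lambda)\le d\log(C+\|\Lambda\|)$ and $\Stot$ is continuous on $\mathcal D\times\Sym_d$, its superlevel sets are compact. Gaussian concentration of the operator norm gives $\E|\det\bH_N(\omega)|\le(C+C\|\Lambda\|)^{Nd}$. Hence, for any $R$, the part of \eqref{eq:KR} outside a suitable compact subset of $\mathcal D\times\Sym_d$ is at most $e^{-RN}$ for large $N$.

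Suppose that $\gamma>-\infty$. We may then restrict \eqref{eq:KR} to such a compact set, and bound the integral by a constant times the value of the integrand at some $\omega_N\in\mathcal A$. Pass to a subsequence that realizes $\gamma$ and along which $\omega_N\to\omega=(M,\Lambda)$. Let $f(x)=\log|x+i\eta|$, which is even and Lipschitz. By H\"older's inequality and \eqref{eq:conc}, for $j>1$,
\[
\E\big[|\det\bH_N(\omega_N)|\one_{\mathsf E_N(\omega_N)}\big]\le\exp\big\{\E\Tr f(\bH_N(\omega_N))+C_fj\big\}\,\PP(\mathsf E_N(\omega_N))^{1-1/j}.
\]
With \eqref{eq:ESD} this gives $\gamma\le S(\omega)+\Omega_\eta(\Lambda)-(1-1/j)\mathcal I(\omega)$. Let $j\to\infty$ and $\eta\downarrow0$.
\end{proof}

\subsection{Proof of the complexity result for local maxima}

\begin{lem}\label{lem:max}
The function $L$ is lower semicontinuous on $\mathcal D\times\Sym_d$, so $\Smax$ has compact superlevel sets. Moreover:
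\begin{enumerate}
\item If $\omega_N\to\omega$ in $\mathcal D\times\Sym_d$, then $\limsup\frac1N\log\PP(\bH_N(\omega_N)\prec0)\le-L(\omega)$.
\item Let $\omega_0=(M_0,\Lambda_0)$ satisfy $L(\omega_0)<\infty$, and let $\eps>0$. If $\omega=(M,\Lambda)\in\mathcal D\times\Sym_d$ satisfies $\Lambda\succeq\Lambda_0+3\eps$ and $\mathsf a_\omega\preceq\mathsf a_{\omega_0}-3\eps$, then
\[
\liminf_{N\to\infty}\frac1N\log\E\big[|\det\bH_N(\omega)|\one_{\{\bH_N(\omega)\prec0\}}\big]\ge\Omega(\Lambda)-L(\omega_0).
\]
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:max}]
The upper bound follows from Lemma \ref{lem:upper} with $\mathcal I=L$.

For the lower bound, let $\omega_0\in\mathcal A^\circ$ satisfy $\Smax(\omega_0)>-\infty$, and let $\eps$ be small. By \eqref{eq:shift} and continuity of $\omega\mapsto\mathsf a_\omega$, the hypotheses of Lemma \ref{lem:max}(2) hold on a small ball $O\subset\mathcal A$ around $(M_0,\Lambda_0+4\eps)$. By \eqref{eq:KR} and Fatou's lemma, the lower limit is at least $\inf_OS+\inf_O\Omega-L(\omega_0)$. Shrink $O$ and let $\eps\downarrow0$.
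\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:max}]
Write $\bB=\bB_N(\Lambda)$. When $\bB$ is invertible, define the Schur complement
\begin{equation}\label{eq:schur}
\bS=\mathsf a_\omega+\bA+\bC^\top\bB^{-1}\bC.
\end{equation}
Then $|\det\bH_N|=|\det\bB|\,|\det\bS|$, and $\bH_N\prec0$ if and only if $\bB\succ0$ and $\bS\prec0$. On $\{\bB\succ0\}$, Gaussian integration with \eqref{eq:AC} gives
\begin{equation}\label{eq:laplace}
-\frac1N\log\E\Big[e^{-\frac N2\sum_l\bS[Z^l]}\,\Big|\,\bB\Big]=\frac12\sum_l\mathsf a_\omega[Z^l]-\frac18\mathsf v(\bZ)+\frac12\Delta_N(\bB,\bZ),
\end{equation}
where, with $\cT_n=\cT(\bZ)\otimes I_n$,
\begin{equation}\label{eq:DeltaN}
N\Delta_N(\bB,\bZ)=\log\det\big(I+\cT_n^{1/2}(I_\kappa\otimes\bB^{-1})\cT_n^{1/2}\big)=\log\det(I_\kappa\otimes\bB+\cT_n)-\kappa\log\det\bB.
\end{equation}

\emph{Semicontinuity.} The first expression in \eqref{eq:DeltaN} is nonnegative and nonincreasing in $\bB$. If $\Lambda\in\mathcal G$ and $\eps>0$, the second expression, (R2) and \eqref{eq:N2} show that $\Delta_N(\bB+\eps,\bZ)\to\Delta(\Lambda+\eps,\bZ)$ in probability. Monotone convergence in each of the two terms of $\Delta$ gives
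\begin{equation}\label{eq:rightcont}
\lim_{\eps\downarrow0}\Delta(\Lambda+\eps,\bZ)=\Delta(\Lambda,\bZ).
\end{equation}
Hence $\Delta(\cdot,\bZ)$ is nonnegative and nonincreasing on the closed set $\mathcal G$. If $\Lambda_j\to\Lambda$ in $\mathcal G$, then eventually $\Lambda_j\preceq\Lambda+\eps$. By \eqref{eq:rightcont}, $\Delta(\cdot,\bZ)$ is therefore lower semicontinuous, and so is $L$.

\emph{Proof of (1).} Here $\bB=\bB_N(\Lambda_N)$. If $\Lambda\notin\mathcal G$, then \eqref{eq:N2} with $f(x)=\min(x,0)$ gives $\PP(\bB\succ0)\le e^{-cN^2}$. Let $\Lambda\in\mathcal G$, and fix $\bZ$ and $\eps>0$. Apply \eqref{eq:N2} with $f(x)=\log(\eps+\max(x,0))$ to both determinants on the right of \eqref{eq:DeltaN}. Outside an event of probability $2e^{-cN^2}$, the condition $\bB\succ0$ implies
\[
\Delta_N(\bB,\bZ)\ge\Delta_N(\bB+\eps,\bZ)\ge\Delta(\Lambda+\eps,\bZ)-\eps.
\]
Now use $\one_{\{\bS\prec0\}}\le e^{-\frac N2\sum_l\bS[Z^l]}$ and \eqref{eq:laplace}. Letting $N\to\infty$ and then $\eps\downarrow0$, we find that the upper limit is at most $-\ell(\omega,\bZ)$. Optimize over $\bZ$.

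\emph{Proof of (2).} By (R2) and \eqref{eq:N2}, with probability tending to one we have $\bB\succeq\eps$ and $\log\det\bB=N\Omega(\Lambda)+o(N)$. Condition on such a $\bB$. For positive semidefinite operators $R$ on $\mathcal E$, put
\[
\psi_N(R)=\frac1N\log\E\big[e^{-\frac N2\Tr(R(\bS+\eps))}\,\big|\,\bB\big],
\]
and let $\PP_R$ be the corresponding tilted law of $(\bA,\bC)$. Under $\PP_R$, the matrix $\bA$ keeps its covariance and acquires a mean of size $O(\|R\|)$. The map $\bC$ remains centered Gaussian, and its covariance decreases because $\Tr(R\,\bC^\top\bB^{-1}\bC)$ is a nonnegative quadratic form in $\bC$. This covariance has operator norm $O(1/N)$ in dimension $O(N)$, and $\|\bB^{-1}\|_\op\le1/\eps$. Consequently
\begin{equation}\label{eq:tilt}
\|\E_R\bS\|\le C(1+\|R\|),\qquad\E_R\|\bS-\E_R\bS\|^2\le C/N.
\end{equation}

The function $\psi_N$ is convex, vanishes at $0$, and has gradient $-\frac12\E_R(\bS+\eps)$. It is thus Lipschitz on bounded sets, uniformly in $N$. Every $R$ can be written as $\sum_{l\le\kappa}Z^l\otimes Z^l$. By \eqref{eq:laplace}, $\psi_N$ converges in probability, uniformly on bounded sets, to
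\[
-\ell(\omega,\bZ)-\tfrac\eps2\Tr R\ \ge\ -\ell(\omega_0,\bZ)+\eps\Tr R\ \ge\ -L(\omega_0)+\eps\Tr R.
\]
The first inequality uses the hypotheses on $\omega$ and the monotonicity of $\Delta$. By convexity, with probability tending to one, $\psi_N$ attains its minimum over the cone at some $R_N$ with $\Tr R_N\le(L(\omega_0)+1)/\eps$ and $\psi_N(R_N)\ge-L(\omega_0)-o(1)$. The first-order conditions at $R_N$ are
\[
\E_{R_N}(\bS+\eps)\preceq0,\qquad\Tr\big(R_N\,\E_{R_N}(\bS+\eps)\big)=0.
\]
By \eqref{eq:tilt}, the event $\|\bS-\E_{R_N}\bS\|\le N^{-1/4}$ has $\PP_{R_N}$-probability at least $1/2$ for large $N$. On it, $\bS\preceq-\eps/2$ and $\Tr(R_N(\bS+\eps))=o(1)$. Undoing the tilt gives
\[
\PP(\bS\preceq-\eps/2\mid\bB)\ge e^{N\psi_N(R_N)-o(N)}\ge e^{-NL(\omega_0)-o(N)}.
\]
When $\bS\preceq-\eps/2$, we have $\bH_N\prec0$ and $|\det\bH_N|\ge(\eps/2)^\kappa\det\bB$. Averaging over $\bB$ completes the proof.
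\end{proof}

\section{Analysis of the variational formulas}\label{sec:analysis}

\subsection{Zeros of the complexity}

We first identify the Schur complement \eqref{eq:schur} at the points $\omega_P$.

\begin{lem}\label{lem:effective}
Let $P=(M,Y)$ be a critical point of $\Psi$ with $M\in\mathcal C$, and put $K=K_P$, $G=K^{-1}$. Then $K$ satisfies the hypothesis of Lemma \ref{lem:real}, and at $\omega_P$ we have
\begin{equation}\label{eq:Gamma}
\Gamma=GT^2+\diag(s_a^2G_{aa}).
\end{equation}
The quadratic form $\mathsf s[Z]=\mathsf a_{\omega_P}[Z]+\Tr(G\,\cT(Z,Z))$ on $\mathcal E$ is isometric to $\nabla^2\Psi(P)$, and at $\omega_P$ the matrix $\bS$ converges in probability to $\mathsf s$.
\end{lem}

\begin{proof}
By \eqref{eq:critPsi}, $Y=TG$ and $Q=GT^2G$. So $\sum_bs_b^2G_{ab}^2=\theta_a<1$. Also $K-M^\top D=QK=GT^2$, which is \eqref{eq:Gamma}. Next,
\[
\Tr(G\,\cT(Z,Z))=\sum_as_a^2G_{aa}\|z_a\|^2-\one_{\{p=3\}}\sum_{a\ne b}s_as_bG_{ab}Z_{ba}^2.
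\]
For $p=3$ and $a\ne b$, \eqref{eq:Gamma} gives $2(s_a/s_b)\Gamma_{ab}=s_as_bG_{ab}$. The terms special to $p=3$ therefore cancel, and
\[
\mathsf s[Z]=\nabla^2V(M)[U_M^\top Z,U_M^\top Z]-\Tr(ZKZ^\top).
\]
The families of vectors $\big(\binom{I_d}0,U_M\big)$ and $\big(\binom MY,\binom{I_r}0\big)$ in $\R^q$ have the same Gram matrix. The orthogonal map taking the first to the second sends $\mathcal E$ onto the tangent space at $P$, and $\mathsf s$ to $\nabla^2\Psi(P)$.

By Lemma \ref{lem:real} and (R2), $\|\bB^{-1}\|_\op\le C$ with probability tending to one. Given such a $\bB$, the variable $\langle\bC Z,\bB^{-1}\bC Z\rangle$ has variance $O(1/N)$ and mean $\frac1N\sum_{a,b}\cT(Z,Z)_{ab}\Tr(\bB^{-1})_{ab}$. This mean converges to $\Tr(G\,\cT(Z,Z))$. Since $\bA\to0$, we get $\bS\to\mathsf s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:zeros}]
(1) In \eqref{eq:minmax}, choose $u$ by $s_au_a=-\frac{p-1}p\Gamma_{aa}$, and put
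\begin{equation}\label{eq:K}
K=\Lambda+\diag(s_au_a)=\Lambda-\tfrac{p-1}p\diag(\Gamma_{aa}).
\end{equation}
Let $X$ be any frame with $U^\top X=M$. Replacing $\Lambda$ by $K$ in $(X\Lambda-UD)e_a$ changes only the component along $\sigma_a$, from $\Gamma_{aa}$ to $\Gamma_{aa}/p$. Since $\tau_a^2u_a^2=\frac{p-1}{p^2}\Gamma_{aa}^2$, this gives
\[
\|(X\Lambda-UD)e_a\|^2-\tfrac{p-1}p\Gamma_{aa}^2-\tau_a^2u_a^2=\|(XK-UD)e_a\|^2.
\]
Set $J_v=Q^{1/2}(K+i\diag(s_av_a))T^{-1}$. By \eqref{eq:split}, which also holds with $K$ in place of $\Lambda$, the sum of $S(\omega)$ and the expression in braces in \eqref{eq:minmax} equals
\[
\Phi(v)=\frac d2+\log|\det J_v|-\frac12\|J_0\|^2-\frac12\|v\|^2-\frac12\|(MK-D)T^{-1}\|^2.
\]
Thus $\Stot(\omega)\le\max_v\Phi(v)$. We have $\|J_ve_a\|^2=\|J_0e_a\|^2+\theta_av_a^2$. Hadamard's inequality and $1+\log x\le x$ now give
\begin{equation}\label{eq:hadamard}
\Phi(v)\le\frac12\sum_a\Big[1+\log\big(\|J_0e_a\|^2+\theta_av_a^2\big)-\|J_0e_a\|^2-v_a^2\Big]\le\frac12\sum_a\log\max(1,\theta_a).
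\end{equation}

(2) Suppose that $M\in\mathcal C$ and $\Stot(\omega)=0$. Then $M\in\mathcal D$, and both inequalities in \eqref{eq:hadamard} are equalities at a maximizing $v$. As all $\theta_a<1$, the second forces $v=0$ and $\|J_0e_a\|=1$. The first then forces $MK=D$ and orthogonality of the columns of $J_0$. So $J_0$ is an orthogonal matrix. Put $Y=J_0^{-1}Q^{1/2}=TK^{-1}$. Then $Y^\top Y=Q$, and $P=(M,Y)$ satisfies \eqref{eq:critPsi}. By \eqref{eq:K},
\[
\Gamma_{aa}/p=(K-M^\top D)_{aa}=(QK)_{aa}=\tau_a^2(K^{-1})_{aa},
\]
and hence $\omega=\omega_P$.

Conversely, let $P$ be a critical point with $M\in\mathcal C$, and let $G=K_P^{-1}$. By \eqref{eq:Gamma}, $\Gamma_{aa}=p\tau_a^2G_{aa}$ at $\omega_P$. So $u_a=-s_aG_{aa}$, and the matrix \eqref{eq:K} is $K_P$. In particular $\omega_P$ determines $K_P$, and thus $P$. The matrix $J_0=Q^{1/2}Y^{-1}$ is orthogonal, and the formula for $\Omega$ in Lemma \ref{lem:real} gives $\Stot(\omega_P)=\Phi(0)=0$. Finally $\frac1p\Tr\Gamma=\sum_a\tau_a^2G_{aa}=\Tr(TY)$, so the critical value is $\Psi(P)$.

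(3) If $K_P\not\succ0$, then $L(\omega_P)=\infty$ by Lemma \ref{lem:real}. Let $K_P\succ0$. Apply $x-x^2/2\le\log(1+x)\le x$ to the first expression in \eqref{eq:DeltaN}, and let $N\to\infty$ using Lemma \ref{lem:real}. As $0\le\mathsf v(\bZ)\le C\|\bZ\|^4$, this gives
\[
\frac12\sum_l\mathsf s[Z^l]-C\|\bZ\|^4\le\ell(\omega_P,\bZ)\le\frac12\sum_l\mathsf s[Z^l].
\]
So $L(\omega_P)=0$ if and only if $\mathsf s\preceq0$. Lemma \ref{lem:effective} finishes the proof.
\end{proof}

\subsection{The exact count}

We will use the following observation. Regard $\Psi$ as a function on $\St(r+d+l,d)$ that does not depend on the last $l$ rows $Y_0$. The critical point equations are then \eqref{eq:critPsi} together with $Y_0K=0$. Since $K$ is invertible, the critical points are the points $(P,0)$, with the same multiplier $K_P$ and with Hessian
\begin{equation}\label{eq:pad}
\nabla^2\Psi(P)\oplus(-K_P\otimes I_l).
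\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:count}]
Write $P_j=(M_j,Y_j)$ and $K_j=K_{P_j}$. Choose a deterministic $U'\in\St(N,d)$ with $U^\top U'=0$. For $t\in[0,1]$, put $\bar t=\sqrt{1-t^2}$ and
\[
F^t(X)=V(U^\top X)+\bar t\,\Tr(TU'^\top X)+t\sum_aw_aH_N(\sigma_a).
\]
Then $F^1=F_N$. For a critical point $X$ of $F^t$ with multiplier $\Lambda$, set $\omega^t(X)=(U^\top X,U'^\top X,\Lambda)$. Define
\[
\omega_j^t=(M_j,\ \bar tY_j,\ \Lambda_j^t),\qquad\Lambda_j^t=K_j+t^2\diag\big(s_a^2(K_j^{-1})_{aa}\big).
\]
For each $t$ these $\nu$ points are distinct. This is clear for $t<1$, and follows from Theorem \ref{thm:zeros}(2) for $t=1$. Decreasing $\delta$, we may assume that their mutual distances exceed $3\delta$ for all $t$, and that the ball of radius $2\delta$ around each $M_j$ lies in $\mathcal M$.

\emph{Step 1: a fixed time.} We claim that there is $\eps>0$, independent of $t$ and $\delta$, such that for each $t\in[0,1]$ the following holds with probability at least $1-e^{-c(t,\delta)N}$ for large $N$.
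\begin{itemize}
\item[$(*_t)$] For every critical point $X$ of $F^t$ with $U^\top X\in\mathcal M$, there is $j$ with $\|\omega^t(X)-\omega_j^t\|\le\delta$, and the Hessian at $X$ has no eigenvalue in $[-\eps,\eps]$.
\end{itemize}
The function $F^0$ is $\Psi$ with $l=N-r-d$ added rows. By \eqref{eq:pad}, $(*_0)$ holds for small $\eps$. Moreover $F^0$ has exactly one critical point for each label $j$, and its index is the right side of \eqref{eq:index}.

For $t>0$, the function $F^t$ has the form \eqref{eq:F}, with spikes $(U,U')$ and weights $tw_a$. Its reduced landscape is
\[
V(M)+\Tr\big(T(\bar tY'+tY'')\big)\quad\text{on }\St(r+2d,d).
\]
The rotation $(Y',Y'')\mapsto(\bar tY'+tY'',-tY'+\bar tY'')$ turns it into $\Psi$ with $l=d$ added rows. If $M\in\mathcal M$, any admissible correlation matrix $\binom M{Y'}$ lies in the informative region of this model, because its columns are at least as long as those of $M$. By Theorem \ref{thm:zeros}, the total complexity of $F^t$ on the closed set $\{M\in\mathcal M\}$ vanishes at the points $\omega_j^t$ and is negative elsewhere.

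Consider the conditioned Hessian $\bH_N(\omega_j^t)$ of this model. The operator $\Lambda_j^t-t\mathsf X$ is invertible for all $t\in[0,1]$ by Lemma \ref{lem:real}, and is norm-continuous in $t$. So its inverse is bounded uniformly in $t$. By Lemma \ref{lem:effective} and \eqref{eq:pad}, the limit of $\bS$ is isometric to the invertible matrix $\nabla^2\Psi(P_j)\oplus(-K_j\otimes I_d)$. Hence, with probability tending to one, the operator norms of $\bB^{-1}$, $\bC$ and $\bS^{-1}$ are bounded by a constant independent of $t$. By block inversion, the least singular value of $\bH_N(\omega_j^t)$ is then at least $3\eps$, for some $\eps>0$ independent of $t$.

The least singular value is an $O(N^{-1/2})$-Lipschitz function of a standard Gaussian vector. It therefore exceeds $2\eps$ with probability at least $1-e^{-cN}$. On this event, if $\omega_N\to\omega_j^t$, then $\bH_N(\omega_N)$ has no eigenvalue in $[-\eps,\eps]$ for large $N$. We can thus apply Lemma \ref{lem:upper} to the number of critical points violating $(*_t)$, with $\mathcal I=c$ at the points $\omega_j^t$ and $\mathcal I=0$ elsewhere. The mean of this number is exponentially small, and Markov's inequality proves the claim.

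\emph{Step 2: nearby times.} A standard net argument shows that, with probability at least $1-e^{-N}$, the $p$-linear form with coefficients $\zeta_{i_1\dots i_p}$ has norm at most $C\sqrt N$. We work on this event. The Euclidean derivatives of $F^t$ of order at most three are then bounded on $\{\|X\|\le2\sqrt d\}$ and H\"older continuous in $t$, in operator norm and with constants independent of $N$.

Critical points of $F^t$, together with their multipliers, are the critical points of
\[
\mathcal L^t(X,\Lambda)=F^t(X)-\tfrac12\Tr\big(\Lambda(X^\top X-I_d)\big)\qquad\text{on }\R^{N\times d}\times\Sym_d.
\]
Let $z=(X,\Lambda)$ be such a point, and suppose that $\nabla^2F^t(X)$ has no eigenvalue in $[-\eps,\eps]$. In the decomposition into tangent, normal and multiplier directions, the Hessian of $\mathcal L^t$ at $z$ is
\[
\mathsf J=\begin{pmatrix}\nabla^2F^t(X)&*&0\\ *&*&-I\\0&-I&0\end{pmatrix},
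\]
with bounded blocks. A triangular change of variables, bounded and with bounded inverse, removes the starred blocks. So $\|\mathsf J^{-1}\|_\op\le C_1$ and $n_+(\mathsf J)=n_+(\nabla^2F^t(X))+d(d+1)/2$.

Choose first $\varrho\le\delta/2$ and then $\eta>0$ small enough, independently of $N$, $t$ and $z$. For $|t-t'|\le\eta$, the Hessian of $\mathcal L^{t'}$ is then within $1/(2C_1)$ of $\mathsf J$ on the closed ball of radius $\varrho$ around $z$, and $\|\hat\nabla\mathcal L^{t'}(z)\|\le\varrho/(2C_1)$. The map $z'\mapsto z'-\mathsf J^{-1}\hat\nabla\mathcal L^{t'}(z')$ is therefore a contraction of this ball into itself. So $\mathcal L^{t'}$ has exactly one critical point in the ball, and it has the same index as $z$. We also take $\eta$ so small that $\|\omega_j^t-\omega_j^{t'}\|\le\delta/2$.

\emph{Step 3: conclusion.} Fix a finite grid from $0$ to $1$ with mesh at most $\eta$. With probability at least $1-e^{-cN}$, the event of Step 2 holds and $(*_t)$ holds at every grid point. Let $t,t'$ be neighbors in the grid, and consider a critical point at time $t$ with $U^\top X\in\mathcal M$ and label $j$. By Step 2 there is exactly one critical point at time $t'$ within distance $\varrho$ of it. The value of $\omega^{t'}$ at this partner is within $2\delta$ of $\omega_j^{t'}$. So the partner also has its correlation matrix in $\mathcal M$, and its label is $j$.

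The same holds with $t$ and $t'$ exchanged. Being within distance $\varrho$ is thus a bijection between the two sets of critical points, and it preserves labels and indices. Composing these bijections carries the description at $t=0$ to $t=1$.
\end{proof}

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary \ref{cor:sphere}]
Here $\Psi(m,y)=\sum_i\lambda_im_i^{k_i}+\sqrt{p/2}\,y$ on the unit sphere of $\R^{r+1}$. If $m$ has support $I$, then \eqref{eq:critPsi} reads
\[
k_i\lambda_im_i^{k_i-2}=K\quad(i\in I),\qquad Ky=\sqrt{p/2}.
\]
The Hessian is the restriction to $(m,y)^\perp$ of
\begin{equation}\label{eq:hess1}
x\mapsto K\Big(\sum_{i\in I}(k_i-1)x_i^2-\|x\|^2\Big).
\end{equation}

(1) If $K>0$ and $|I|\ge2$, then \eqref{eq:hess1} is positive at any nonzero $x\perp m$ supported in $I$. By Theorem \ref{thm:zeros}, $\Smax(m,\Lambda)<0$ whenever $m\in\mathcal C$ has two nonzero coordinates. Since $\Smax$ has compact superlevel sets, its supremum over any closed set of such points is negative. Apply Theorem \ref{thm:max} and Markov's inequality.

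(2) The given $m$, with $y=\sqrt{1-\alpha}$ and $K=k(\alpha/\eta_I)^{(k-2)/2}>0$, solves the equations above by \eqref{eq:alpha}. The form \eqref{eq:hess1} has eigenvalue $(k-2)K$ with multiplicity $|I|-1$ and eigenvalue $-K$ with multiplicity $r-|I|$. The remaining eigenvalue is $K((k-1)(1-\alpha)-1)$, in the direction $(ym/\|m\|,-\|m\|)$. So the critical point is nondegenerate, hence isolated. At critical points with $m\ne0$, both $K=\langle m,D\rangle/\|m\|^2$ and $y$ are continuous functions of $m$. So no other critical point has its correlation vector in a small closed ball $\mathcal M$ around $m$. Apply Theorem \ref{thm:count}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:likelihood}]
Since $\theta_a\le p-1$, Theorem \ref{thm:zeros}(1) gives $\Stot\le\frac r2\log(p-1)$. By \eqref{eq:flat}, equality holds at $\omega=0$. The first claim now follows from Theorem \ref{thm:tot}.

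The reduced landscape is a sum over columns. The term of column $a$ is $\lambda_a(\sum_i\lambda_ix_i^p+\sqrt{p/2}\,x_{r+a})$, where $x$ is a unit vector of $\R^{2r}$. By the previous proof and \eqref{eq:pad}, this term has a nondegenerate local maximum at $\sqrt{\alpha_{\pi(a)}}\,e_{\pi(a)}+\sqrt{1-\alpha_{\pi(a)}}\,e_{r+a}$, with a positive multiplier. These $r$ vectors are orthonormal. They form a nondegenerate local maximum $P$ on the product of spheres, hence also on its submanifold $\St(2r,r)$, and $K_P$ is diagonal and positive. At critical points with $M$ invertible, $K=M^{-1}D$ and $Y=TK^{-1}$ are continuous functions of $M$. So Theorem \ref{thm:count} applies with $\nu=1$ to a small closed ball $\mathcal M$.
\end{proof}

\appendix

\section{The spherical case}\label{app}

We check that for \eqref{eq:sphere}, Theorems \ref{thm:tot} and \ref{thm:max} are \cite[Theorems 2.4 and 2.8]{Pic}. Write $s=s_1$, $\Lambda=py$ and $t=\Lambda/s=\sqrt{2p/(p-1)}\,y$. The critical value is $x=y+\sum_i\lambda_i(1-k_i/p)m_i^{k_i}$, so $(m,\Lambda)\mapsto(m,x)$ is a homeomorphism. Let $\Omega_{\mathrm{sc}}$ be the logarithmic potential of the semicircle law on $[-2,2]$. Then $\Omega(\Lambda)=\log s+\Omega_{\mathrm{sc}}(t)$, and
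\[
\Stot=\frac{1+\log(p-1)+\log(1-\|m\|^2)}2-\frac{\|D\|^2-\langle m,D\rangle^2}p-\Big(y-\frac{\langle m,D\rangle}p\Big)^2+\Omega_{\mathrm{sc}}(t).
\]
This is \cite[Definition 2.3]{Pic}.

Next, $\mathcal G=\{t\ge2\}$ and $\mathcal E\cong\R^r$. The eigenvalues of $\mathsf a_\omega$ are $s(\gamma_i-t)$, where $\gamma_1,\dots,\gamma_r$ are the eigenvalues of $s^{-1}\nabla^2V(m)(I_r-mm^\top)$. These are the numbers in \cite[Definition 2.5]{Pic}. If $b_1,\dots,b_r\ge0$ are the eigenvalues of $s\sum_lZ^l\otimes Z^l$, then $\mathsf v=2\sum_ib_i^2$ and $\Delta=\sum_i(\Omega_{\mathrm{sc}}(t+b_i)-\Omega_{\mathrm{sc}}(t))$. For given $b_i$, the first term of $\ell$ is largest when the eigenvectors are aligned with those of $\mathsf a_\omega$. Since $\Omega_{\mathrm{sc}}'(z)=\frac12(z-\sqrt{z^2-4})$ for $z\ge2$, we obtain
\[
L=\frac12\sum_{i=1}^r\sup_{b\ge0}\Big\{(\gamma_i-t)b-\frac{b^2}2+\Omega_{\mathrm{sc}}(t+b)-\Omega_{\mathrm{sc}}(t)\Big\}=\frac12\sum_{i=1}^r\int_t^\infty\Big(\gamma_i-\frac{z+\sqrt{z^2-4}}2\Big)_+dz.
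\]
The $i$th term vanishes unless $\gamma_i>1$ and $t<\gamma_i+1/\gamma_i$. In that case it equals the quantity $I_{\gamma_i}(t)$ of \cite[Definition 2.6]{Pic}.

\end{document}
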